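# Convex Aligned Multi-Objective Optimization with One Geometry per Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks that share a solution need not share a geometry: each may have its own parameters, norm and optimizer. Kretzu, Ullrich and Efroni (2025) showed that $m$ aligned convex objectives can be minimized together at a rate independent of $m$. However, their guarantees require one norm, or one online learner, that suits all the objectives. In this work, we ask what happens when each objective has its own. Suppose each has an online learner with regret $\mathrm{Regret}(T)$. We prove that the optimal worst-case maximum gap of a deterministic method after $K$ iterations is
$$\Theta\big(\mathrm{Regret}(H)/H\big),\qquad H\asymp K/\log m+\log K,$$
for every regret profile between $\sqrt T$ and $T$. For smooth objectives with their own Euclidean norms, the optimal rate is $\Theta(\min\{\log m,K\}/K^2)$, and a reweighted version of `PAMOO` attains it. A logarithmic loss is already unavoidable for a shared trunk with one head per task, where the original `PAMOO` loses a factor $\sqrt m$.

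## 1 Introduction

Multi-task models are commonly built from a shared trunk and one small head per task (Caruana, 1997). More generally, different losses depend on different parameters and call for different preconditioners or mirror maps. Such losses may still be *aligned*, meaning that one point minimizes all of them. This is the Aligned Multi-Objective Optimization (AMOO) setting of Efroni et al. (2025).

Kretzu et al. (2025) measured progress in convex AMOO by the maximum gap $\mathrm{MG}$, the largest suboptimality among the objectives. Their algorithms `PAMOO` and `MG-AMOO` guarantee $\mathrm{MG}=O(G\|x_1-x_\star\|/\sqrt K)$. They also showed that an online learner which handles all the objectives gives $\mathrm{MG}\le\mathrm{Regret}(K)/K$.

The number of objectives appears in neither bound, but it can enter through the common geometry. If each of $m$ heads must move a unit distance, then $\|x_1-x_\star\|\ge\sqrt m$, although no single task has become harder. This raises a question: *if each aligned objective is easy in its own geometry, how hard is it to minimize them together?*

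In this work, we answer the question up to absolute constants, for all $m$ and $K$ (see Table 1). In the worst case, $K$ joint iterations are worth
$$H:=\frac{K}{\log(2m)}+\log(2K)$$
iterations of the individual learners. We call $H$ the *effective horizon*. For learners with regret $\sqrt T$, the optimal rate is therefore $\min\{\sqrt{\log m/K},\,1/\sqrt{\log K}\}$. The loss is only logarithmic in $m$, but a guarantee with no dependence on $m$ requires exponentially more iterations.

| Setting | From earlier methods | Optimal rate (this work) |
|---|---|---|
| One online learner per objective | requires a common learner | $\mathrm{Regret}(H)/H$ |
| Trunk and heads, $G$-Lipschitz | $GR\sqrt{m/K}$ | $GR\min\{\sqrt{\log m/K},\,K^{-1/4}\}$ |
| One Euclidean norm per objective, $\beta$-smooth | $\beta R^2\min\{m,K\}/K^2$ | $\beta R^2\min\{\log m,K\}/K^2$ |

*Table 1: Worst-case maximum gap of deterministic methods, up to absolute constants. $R$ bounds the distance to the solution in each objective's own norm.*

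We first show that the existing algorithms can lose a polynomial factor in $m$, and state lower bounds for all deterministic methods (Section 4). We then give algorithms that match these bounds (Section 5). Their main device is to put multiplicative weights on the geometries of the objectives. Finally, we extend the guarantees to approximately aligned objectives (Section 6).

## 2 Preliminaries: AMOO with Per-Objective Geometry

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, with $m\ge2$. As in Kretzu et al. (2025), the optimal values $f_i^\star$ are known. Write
$$\Delta_i(x)=f_i(x)-f_i^\star,\qquad \mathrm{MG}(x)=\max_{i\in[m]}\Delta_i(x).$$
Alignment means that $\mathrm{MG}(x_\star)=0$ for some $x_\star$.

In iteration $k$, an algorithm queries any $x_k\in\mathbb R^n$ and receives the value and a subgradient $g_{i,k}$ of every objective. After $K$ iterations it outputs a point $\bar x$. Each answer defines a *cut*
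$$\ell_{i,k}(x)=\Delta_i(x_k)+\langle g_{i,k},x-x_k\rangle .$$
By convexity $\ell_{i,k}\le\Delta_i$, so $\ell_{i,k}(x_\star)\le0$.

The *geometry* of objective $i$ is a seminorm $\|\cdot\|_i$ together with a closed convex set $X_i\ni x_\star$. The geometries are known to the algorithm, and $X=\bigcap_iX_i$. We call $f_i$ *$G$-Lipschitz* if $|f_i(x)-f_i(y)|\le G\|x-y\|_i$ for all $x,y$. We call it *$\beta$-smooth* if $f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac\beta2\|y-x\|_i^2$ for all $x,y$. In the Lipschitz case $\langle g_{i,k},\cdot\rangle\le G\|\cdot\|_i$, and so
$$\ell_{i,k}(y)\le0\quad\Longrightarrow\quad\Delta_i(x_k)\le G\|x_k-y\|_i. \tag{1}$$

**Learnable instances.** A *regret profile* is a function $\mathrm{Regret}:[1,\infty)\to(0,\infty)$ such that $\mathrm{Regret}(T)/T$ is nonincreasing and $\mathrm{Regret}(T)/\sqrt T$ is nondecreasing. An instance is *learnable* with this profile if every $f_i$ is 1-Lipschitz and the following holds. For every $i$ and integer $T$, some deterministic online learner playing $\hat x_t\in X_i$ guarantees
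$$\sum_{t=1}^T\langle g_t,\hat x_t-x\rangle\le\mathrm{Regret}(T)$$
for all $x\in X_i$ and all loss vectors with $\langle g_t,\cdot\rangle\le\|\cdot\|_i$. Shorter sequences are covered by padding with zeros. Nothing is assumed about how learner $i$ performs on the other objectives.

**Euclidean instances.** Here $\|x\|_i^2=x^\top A_ix$ with $A_i\succeq0$ and $\sum_iA_i\succ0$, and $X_i=\{\|x\|_i\le R\}$. A special case is the *trunk-and-heads* geometry, in which $x=(p,h_1,\dots,h_m)$ and $\|x\|_i^2=\|p\|^2+\|h_i\|^2$.

**Lemma 1** (Standard; Zinkevich, 2003; Cesa-Bianchi and Lugosi, 2006). *Over $T$ rounds, online gradient descent (OGD) with step $R/(G\sqrt T)$ has regret at most $GR\sqrt T$, if the loss vectors have Euclidean norm at most $G$ and the comparator is within distance $R$ of the starting point. Exponential weights over $q$ experts with losses in $[-1,1]$ has regret at most $\sqrt{2T\ln q}$.*

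**Additional notation.** The norm $\|\cdot\|$ is the standard Euclidean norm, $\log$ has base 2, and $(t)_+=\max\{t,0\}$.

## 3 Prior Work

Efroni et al. (2025) introduced AMOO under a strong convexity condition, which Kretzu et al. (2025) removed. By duality, a `PAMOO` step is the Euclidean projection of $x_k$ onto the current cuts, as in the Polyak minorant method of Devanathan and Boyd (2024). Deng, Lan and Lin (2024) accelerated that method. All these analyses use one norm. Applied to a Euclidean instance with the norm $(\sum_i\|\cdot\|_i^2)^{1/2}$, they give $GR\sqrt{m/K}$ and, with acceleration, $\beta R^2m/K^2$.

For smooth objectives, the affine-invariant Frank–Wolfe method of Vladarean et al. (2023) gives $O(\beta R^2/K)$ for every $m$. That branch of our smooth upper bound is therefore known. Multitask mirror descent (Cesa-Bianchi et al., 2021) sees one task per round and improves on $\sqrt m$ when the task solutions are close to each other. Chayti et al. (2026) study multi-objective descent in a non-Euclidean norm shared by the objectives. We know of no earlier bound that matches the last column of Table 1.

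Several of our tools come from elsewhere:

- The momentum in Algorithm 1 is that of Deng et al. (2024).
- Regularizers weighted by dual variables appear in Sherman (2017).
- Building a potential from martingales goes back to Pisier (1975). Srebro, Sridharan and Tewari (2011) connected it to regret.
- The dyadic averaging in Algorithm 3 follows reductions for swap regret (Dagan et al., 2024; Peng and Rubinstein, 2024) and calibration (Fishelson et al., 2025).
- Our lower bound builds on the resisting oracle of Nemirovski and Yudin (1983) and the local smoothing of Guzmán and Nemirovski (2015).

## 4 Lower Bounds

We start with the existing algorithms. The factor $\sqrt m$ hidden in their guarantees does occur, even with a scalar trunk and scalar heads.

**Theorem 1** (Lower bound for `PAMOO` and `MG-AMOO`). *Let $K$ be even with $2\le K<m$. There is a trunk-and-heads instance with $R=1$ and $G=\sqrt2$ on which `PAMOO`, started at $0$, has $\mathrm{MG}(\bar x)\ge\frac15\sqrt{(m-1)/K}$. On the same instance, `MG-AMOO` with gradient or Polyak steps has $\mathrm{MG}(\bar x)\ge\frac12$.*

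*Proof.* Let $m'=m-1$ and $\alpha=\sqrt{K/m'}\le1$. Take $f_i=(1-h_i-\alpha p)_+$ for $i\le m'$, and $f_m=(p)_+$. All of them vanish at $p=0$, $h_i=1$. The oracle returns the zero subgradient for any objective that is at its minimum. Both algorithms output the average of $x_1,\dots,x_K$.

Suppose $p=0$ and $h_i=1-r$ for all $i\le m'$, with $r>0$. The `PAMOO` step projects onto $\{h_i+\alpha p\ge1\ \forall i\le m'\}$. It sets $p=r\sqrt{m'K}/(K+1)$ and raises each of these heads by $r/(K+1)$. Now only $f_m$ has a nonzero subgradient, and the next step resets $p$ to $0$.

Every two steps therefore multiply $r$ by $K/(K+1)$, so $r\ge e^{-1/2}$ throughout the run. Averaging gives
$$f_m(\bar x)\ge\frac{e^{-1/2}}2\cdot\frac{\sqrt{m'K}}{K+1}\ge\frac15\sqrt{\frac{m'}K}.$$

`MG-AMOO` changes at most one head per step, so some head $i\le m'$ remains at $0$. Hence $\mathrm{MG}(\bar x)\ge\max\{1-\alpha\bar p,\ \bar p\}\ge\frac12$. ∎

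The next result says how much of this loss is unavoidable.

**Theorem 2** (Lower bounds for all methods). *There is an absolute constant $c>0$ such that, for all $m\ge2$, $K\ge1$ and every deterministic algorithm, each of the following holds on some aligned instance.*

1. *$\mathrm{MG}(\bar x)\ge c\,\mathrm{Regret}(H)/H$, where the instance is learnable with any prescribed profile.*
2. *$\mathrm{MG}(\bar x)\ge c\,GR\min\{\sqrt{\log(2m)/K},\,K^{-1/4}\}$, where the instance is trunk-and-heads and $G$-Lipschitz.*
3. *$\mathrm{MG}(\bar x)\ge c\,\beta R^2\min\{\log(2m),K\}/K^2$, where the instance is Euclidean and $\beta$-smooth.*

The proof is in Appendix A. The objectives are the leaves of a tree of depth about $\log m$, and the optimal trunk encodes a hidden root-to-leaf path. In each round, every surviving objective reveals a new constraint attached to one of its ancestors. The solution can satisfy this constraint by moving that objective's head in a new direction. If the ancestor lies on the hidden path, the trunk already satisfies it. The adversary chooses the path so that every head is responsible for only $O(1+K/\log m)$ constraints, while some objective survives all $K$ rounds.

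## 5 Optimizers for AMOO with Per-Objective Geometry

We now match all three parts of Theorem 2. Section 5.1 treats Euclidean instances with an explicit algorithm. Section 5.2 treats arbitrary online learners, and Section 5.3 discusses computation.

### 5.1 Reweighted Polyak Method (`R-PAMOO`)

In Theorem 1, `PAMOO` repeatedly moves the trunk a long way, because its metric makes this cheap. `R-PAMOO` also projects onto the current cuts. However, whenever a step is long in the norm of objective $i$, it makes later movement in that norm more expensive.

> **Algorithm 1: `R-PAMOO`**
>
> Initialize $z_0=\bar x_0=0$ and $w_{i,1}=1$. For $k=1,\dots,K$, with $\gamma_k=2/(k+1)$:
>
> 1. Query $x_k=(1-\gamma_k)\bar x_{k-1}+\gamma_kz_{k-1}$.
> 2. Let $z_k$ minimize $\sum_iw_{i,k}\|z-z_{k-1}\|_i^2$ over $\{z\in X:\ell_{i,k}(z)\le0\ \forall i\}$.
> 3. Set $w_{i,k+1}=w_{i,k}\big(1+\|z_k-z_{k-1}\|_i^2/(8R^2)\big)$.
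> 4. Set $\bar x_k=(1-\gamma_k)\bar x_{k-1}+\gamma_kz_k$.
>
> Return $\bar x=\bar x_K$.

The reweighting keeps the trajectory short in all $m$ norms at once.

**Lemma 2** (Simultaneous movement bound). *For every $i\in[m]$,*
$$\sum_{k=1}^K\|z_k-z_{k-1}\|_i^2\le8R^2\min\{\log(2m),K\}.$$

*Proof.* Let $W_k=\sum_iw_{i,k}$ and $D_k=\sum_iw_{i,k}\|z_{k-1}-x_\star\|_i^2$. Step 2 projects, in a Euclidean metric, onto a closed convex set that contains $x_\star$. Hence
$$\sum_iw_{i,k}\|z_k-x_\star\|_i^2\le D_k-\sum_iw_{i,k}\|z_k-z_{k-1}\|_i^2=D_k-8R^2(W_{k+1}-W_k).$$
Since $\|z_k-x_\star\|_i\le2R$, updating the weights increases the left side by at most $4R^2(W_{k+1}-W_k)$. So $D_k+4R^2W_k$ is nonincreasing. It starts at no more than $5mR^2$, and therefore $w_{i,K+1}\le W_{K+1}\le2m$.

Taking logarithms in Step 3 and using $\log(1+t)\ge t$ on $[0,1]$ gives the bound $8R^2\log(2m)$. The other bound holds because each term is at most $4R^2$. ∎

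**Theorem 3** (Convergence of `R-PAMOO`). *On a Euclidean instance, Algorithm 1 guarantees:*

1. *$\mathrm{MG}(\bar x)\le7GR\sqrt{\log(2m)/K}$, when the objectives are $G$-Lipschitz.*
2. *$\mathrm{MG}(\bar x)\le16\beta R^2\min\{\log(2m),K\}/K^2$, when they are $\beta$-smooth.*

The algorithm needs neither $G$ nor $\beta$. For a very large number of heads, a two-level version of `MG-AMOO` supplies the remaining branch of Table 1.

**Claim 1.** *On a $G$-Lipschitz trunk-and-heads instance, $K$ iterations suffice for $\mathrm{MG}(\bar x)\le2GR/\lfloor\sqrt K\rfloor^{1/2}$.*

Both proofs are in Appendix B.

### 5.2 Reduction Approach: One Online Learner per Objective

For general learners there is no metric to reweight. We extract a substitute from the regret guarantee.

A *splitting tree* is a finite binary tree labelled by points of $X$, in which each internal node has two children and its label is the midpoint of theirs. If the children of $\nu$ have labels $y^+$ and $y^-$, put $r_i(\nu)=\frac12\|y^+-y^-\|_i$. Expectations below refer to the walk from the root to a leaf that follows fair coins.

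**Lemma 3** (Regret bounds variation). *Let the instance be learnable. Let $\mathcal A$ be a set of internal nodes of a splitting tree, and let $J$ be the number of them that the walk visits. For every $i$ and integer $T\ge1$,*
$$\mathbb E\sum_{\nu\in\mathcal A\text{ visited}}r_i(\nu)\le\mathrm{Regret}(T)\;\mathbb E\lceil J/T\rceil .$$

*Proof.* For each $\nu\in\mathcal A$, use the Hahn–Banach theorem to choose $g_\nu$ with $\langle g_\nu,\cdot\rangle\le\|\cdot\|_i$ and $\langle g_\nu,y^+-y^-\rangle=2r_i(\nu)$.

At each visited $\nu\in\mathcal A$, play one round against learner $i$, restarting it after every $T$ rounds. The learner plays $\hat x_\nu$, the coin $\sigma_\nu=\pm1$ then selects a child, and the loss vector is $-\sigma_\nu g_\nu$. If $Y\in X$ is the label of the final leaf, then
$$\sum_{\nu\in\mathcal A\text{ visited}}\sigma_\nu\langle g_\nu,Y-\hat x_\nu\rangle\le\mathrm{Regret}(T)\lceil J/T\rceil .$$
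Given that $\nu$ is visited, $\hat x_\nu$ is fixed and $\mathbb E[Y\mid\sigma_\nu=\pm1]=y^\pm$. So the term for $\nu$ has conditional expectation $r_i(\nu)$. ∎

Fix an integer $T\ge1$, and let $B=\mathrm{Regret}(T)$ and $\eta=B/T$. For $x\in X$ define
$$V_i(x)=\sup\ \mathbb E\sum_{\nu\text{ internal, visited}}(r_i(\nu)-\eta)_+,$$
where the supremum is over splitting trees with root label $x$. Then
$$0\le V_i\le B,\qquad V_i\Big(\frac{x+y}2\Big)\ge\frac{V_i(x)+V_i(y)}2+\Big(\frac{\|x-y\|_i}2-\eta\Big)_+. \tag{2}$$
For the bound $V_i\le B$, apply Lemma 3 with $\mathcal A=\{\nu:r_i(\nu)>\eta\}$ and use $\lceil J/T\rceil\le1+J/T$. For the midpoint inequality, join two trees under a new root.

Both of the next algorithms use the nested convex sets
$$C_k=\{x\in X:\ \ell_{i,t}(x)\le0\ \text{ for all } i\text{ and all }t<k\},$$
each of which contains $x_\star$.

> **Algorithm 2: `Weighted-AMOO`**
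>
> Initialize $w_{i,1}=1$. For $k=1,\dots,K$:
>
> 1. Query a point $x_k\in C_k$ that maximizes $\sum_iw_{i,k}V_i$ over $C_k$ to within $B/K$.
> 2. Set $a_{i,k}=(\Delta_i(x_k)/2-\eta)_+$ and $w_{i,k+1}=w_{i,k}(1+a_{i,k}/B)$.
>
> Return $\bar x=\frac1K\sum_kx_k$.

> **Algorithm 3: `Tree-AMOO`**
>
> Let $D=\lfloor\log(K+1)\rfloor$ and pick $y_1\in X$. For $k=1,\dots,2^D-1$:
>
> 1. Let $b_k$ be the largest power of two dividing $k$. Query the average $x_k$ of $y_{k-b_k+1},\dots,y_k$.
> 2. Pick any $y_{k+1}\in C_{k+1}$.
>
> Return $\bar x=\frac1D\sum_k2^{1-D}b_k\,x_k$.

**Theorem 4** (Reduction to per-objective learners). *On a learnable instance:*

1. *Algorithm 2 guarantees $\mathrm{MG}(\bar x)\le2\,\mathrm{Regret}(T)\big(\frac1T+\frac{\log(2m)}K\big)$.*
2. *Algorithm 3 guarantees $\mathrm{MG}(\bar x)\le2\,\mathrm{Regret}(D)/D$.*

*Proof of part 1.* Let $W_k=\sum_iw_{i,k}$, $U_k=\sum_iw_{i,k}V_i$ and $U_k^*=\sup_{C_k}U_k$. Take any $y\in C_{k+1}$. By (1), $a_{i,k}\le(\frac12\|x_k-y\|_i-\eta)_+$. In particular, (2) gives $a_{i,k}\le B$.

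The midpoint of $x_k$ and $y$ lies in $C_k$, and $\sum_iw_{i,k}a_{i,k}=B(W_{k+1}-W_k)$. So (2) also gives
$$U_k^*\ge\frac{U_k^*-B/K+U_k(y)}2+B(W_{k+1}-W_k).$$
Since $V_i\le B$, we have $U_{k+1}(y)\le U_k(y)+B(W_{k+1}-W_k)$. Combine the two inequalities and take the supremum over $y$:
$$U_{k+1}^*+BW_{k+1}\le U_k^*+BW_k+B/K .$$

Now $U_1^*+BW_1\le2Bm$ and $U_{K+1}^*\ge0$, so $W_{K+1}\le2m+1$. All weights are at least 1, so $w_{i,K+1}\le m+2\le2m$. Using $\log(1+t)\ge t$ on $[0,1]$, we get $\sum_ka_{i,k}\le B\log(2m)$ for every $i$. Finally $\Delta_i(x_k)\le2\eta+2a_{i,k}$, and Jensen's inequality gives the result.

*Proof of part 2.* Label each dyadic interval of $\{1,\dots,2^D\}$ by the average of its points $y_t$. This is a splitting tree of depth $D$. Its internal nodes are the intervals $\nu_k=(k-b_k,k+b_k]$ for $1\le k<2^D$. The walk visits $\nu_k$ with probability $2^{1-D}b_k$, and these probabilities sum to $D$.

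The left child of $\nu_k$ has label $x_k$, and the label of its right child lies in $C_{k+1}$. By (1), $\Delta_i(x_k)\le2r_i(\nu_k)$. Apply Jensen's inequality, and then Lemma 3 with all internal nodes and $T=D$. ∎

Choosing between the two algorithms matches Theorem 2.

**Corollary 1** (Optimal online-to-AMOO conversion). *For every regret profile, the optimal worst-case maximum gap of deterministic algorithms on learnable instances lies between $c\,\mathrm{Regret}(H)/H$ and $8\,\mathrm{Regret}(H)/H$.*

*Proof.* Let $\rho(T)=\mathrm{Regret}(T)/T$. For $T\le H$, the definition of a profile gives $\rho(T)\le\sqrt{H/T}\,\rho(H)$.

If $K/\log(2m)\ge\log(2K)$, run Algorithm 2 with $T=\lfloor K/\log(2m)\rfloor\in[H/4,H]$. Its gap is at most $4\rho(T)\le8\rho(H)$. Otherwise $D\le H\le2\log(2K)\le6D$, and Algorithm 3 has gap at most $2\sqrt6\,\rho(H)$. The lower bound is part 1 of Theorem 2. ∎

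### 5.3 Computational Complexity

Like `PAMOO`, all our methods evaluate $m$ subgradients per iteration. `R-PAMOO` keeps no past cuts, and solves one convex problem with a quadratic objective, $m$ linear constraints and $m$ quadratic constraints. `Tree-AMOO` solves one convex feasibility problem over the past cuts and never uses the learners.

For arbitrary learners, the potentials $V_i$ need not be efficiently computable. However, the analysis uses only (2), and for mirror descent an explicit choice is available. Suppose $\psi_i:X\to[0,R^2/2]$ is 1-strongly convex in $\|\cdot\|_i$. Set
$$\eta=\frac R{2\sqrt T},\qquad B=\eta T,\qquad V_i=\frac{R^2/2-\psi_i}{2\eta}.$$
Then (2) follows from $r^2/(4\eta)\ge(r-\eta)_+$. With this choice, Algorithm 2 minimizes the weighted regularizer $\sum_iw_{i,k}\psi_i$ over $C_k$, which is a convex problem.

## 6 Relaxing Alignment: $\epsilon$-Approximate AMOO

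The objectives may share only a near-optimal point. If the level of misalignment is known, it enters the guarantees additively.

**Theorem 5** (Convergence under approximate alignment). *Suppose $\mathrm{MG}(x_\epsilon)\le\epsilon$ for some $x_\epsilon\in X$. Run Algorithms 1–3 with $f_i^\star+\epsilon$ in place of $f_i^\star$. Then the bounds of Theorems 3 and 4 hold with $\epsilon$ added.*

*Proof.* The proofs use alignment only through a point of $X$ at which every $\Delta_i$ is nonpositive. They never use $\Delta_i\ge0$. They therefore apply to the functions $\Delta_i-\epsilon$ and the point $x_\epsilon$. ∎

## 7 Conclusions, Limitations & Future Work

We determined the cost of giving each aligned objective its own geometry. For every regret profile, $K$ iterations are worth $K/\log m+\log K$ single-objective iterations. We also obtained the optimal rates for Lipschitz trunk-and-heads models and for smooth objectives with individual Euclidean norms.

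Our lower bounds concern deterministic algorithms in high dimension, and we do not know whether randomization improves the rates. Our algorithms must know the geometries and the optimal values. The results count oracle calls, and we have run no experiments. Learning the geometries from the gradients, and replacing the projection in `R-PAMOO` by a cheaper step, are natural next problems.

## Appendix A: Proof of Theorem 2

Let $N=K+1$, and treat the output as a last query $x_N$. Put $L_0=\max\{1,\lfloor\log_{16}m\rfloor\}$, so that $L_0\ge\log(2m)/9$. Fix an integer $1\le L\le\min\{L_0,N\}$, and set
$$\tau=\lceil N/L\rceil\le 2N/L,\qquad\delta=\frac1{4N}.$$
Assume first that $m\ge16$. Smaller $m$ is handled after Lemma 5.

### A.1 The tree

Take the complete 16-ary tree of depth $L$. Write $|v|$ for the depth of $v$, and $w\succeq v$ if $w$ is $v$ or a descendant of $v$. There is one objective for each leaf $j$. Any remaining objectives are identically zero. They copy the geometry of some leaf, or have an unused head in part 2.

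The trunk $p$ has one coordinate $p_v$ for each non-root node. Leaf $j$ has a head $h_j=(h_{j,1},\dots,h_{j,N})$ with blocks $h_{j,t}\in\mathbb R^{N+1}$. For a non-root node $v$ with parent $u$, define nonnegative $Z_v,Y_u,S_v$ by
$$Z_v^2=\sum_{w\succeq v}2^{|v|-|w|}p_w^2,\qquad Y_u^2=\sum_{v'\text{ child of }u}Z_{v'}^2,\qquad S_v^2=Y_u^2-Z_v^2,$$
and let
$$P_v(p)=1-p_v+2S_v(p).$$
The function $S_v$ is a weighted Euclidean norm of the coordinates in the subtrees of the siblings of $v$. Hence $P_v$ is convex.

For a given $p$, choose at each internal node one child with the largest $Z_v$ and call it *heavy*. The other children are *light*. We always have $|p_v|\le Z_v$, and a light child has $S_v\ge Z_v$. Therefore
$$P_v-1\le\sqrt5\,Y_u\ \text{ for every child }v\text{ of }u,\qquad P_v-1\ge Y_u/\sqrt2\ \text{ if }v\text{ is light}. \tag{3}$$

Given $p$ and a node $a$, call an internal node $u\succeq a$ *marked* if it has a child $v$ such that $P_v(p)>P_w(p)$ for every $w$ strictly between $a$ and $v$.

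**Lemma 4.** *At most $20\cdot2^k$ nodes of depth $|a|+k$ are marked.*

*Proof.* Follow heavy children from $a$ to obtain the heavy path. Let $u$ be a marked node off this path, with child $v$ as in the definition. Let $b$ be the last ancestor of $u$ on the path, and let $w$ be the light child of $b$ that leads to $u$. By (3),
$$\sqrt5\,Y_u\ge P_v-1>P_w-1\ge Y_b/\sqrt2,$$
so $Y_u^2>Y_b^2/10$.

The nodes $u$ that lie $r$ levels below $b$ satisfy $\sum_uY_u^2\le2^rY_b^2$. So at most $10\cdot2^r$ of them have $Y_u^2>Y_b^2/10$, and none do if $Y_b=0$. Including the one node on the heavy path, the count is at most $1+\sum_{r=1}^k10\cdot2^r\le20\cdot2^k$. ∎

### A.2 The adversary

Round $t$ belongs to epoch $e(t)=\lfloor(t-1)/\tau\rfloor\le L-1$. During epoch $e$ the adversary holds a node $a_e$ of depth $e$, and $a_0$ is the root. Let $p^{(t)}$ be the trunk of $x_t$, and let $\mathcal M_t$ be the set of nodes marked for $p^{(t)}$ and $a_{e(t)}$.

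**Choosing the path.** At the end of epoch $e$, which may be empty, let
$$\Phi_e=\sum_{t:\,e(t)\le e}\ \ \sum_{u\in\mathcal M_t,\ u\succeq a_e}4^{e-|u|}\,2^{e-e(t)} .$$
Choose $a_{e+1}$ to be the child of $a_e$ whose subtree contributes least to $\Phi_e$. That contribution is at most $\Phi_e/16$, and it is multiplied by 8 when $e$ increases by one.

By Lemma 4, each round contributes at most $\sum_k20\cdot2^k4^{-k}=40$ in its own epoch. So $\Phi_0\le40\tau$ and $\Phi_{e+1}\le\Phi_e/2+40\tau$, which gives $\Phi_e\le80\tau$. Keeping only the terms of $\Phi_d$ with $u=a_d$, we obtain
$$\sum_{t:\ a_d\in\mathcal M_t}2^{d-e(t)}\le80\tau\qquad(0\le d<L). \tag{4}$$

**Building the objectives.** For a leaf $j$, consider the nodes of depth greater than $e(t)$ on the path from the root to $j$. Let $v_t(j)$ be the shallowest of them that maximizes $P_v(p^{(t)})$, and put $d_t(j)=|v_t(j)|-1\ge e(t)$. Call $j$ *active* in round $t$ if $j\succeq a_{e(t)}$ and
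$$\sum_{s\le t:\ d_s(j)=d}2^{d-e(s)}\le80\tau\qquad\text{for every }d. \tag{5}$$
An inactive leaf stays inactive.

For each active $j$, choose a unit vector $\theta_{j,t}\in\mathbb R^{N+1}$ orthogonal to the $(j,t)$ blocks of $x_1,\dots,x_t$. Create the *piece*
$$\phi_{j,t}(x)=P_{v_t(j)}(p)-\langle\theta_{j,t},h_{j,t}\rangle-t\delta .$$
Let $f_j^{(t)}$ be the maximum of $0$ and all pieces of $j$ created up to round $t$. It depends only on $x_1,\dots,x_t$. Let $f_j=f_j^{(N)}$.

**Lemma 5.** *For any adaptively chosen $x_1,\dots,x_N$, the following hold.*

*(a) If $j$ is active in rounds $t<t'$, then*
$$\phi_{j,t'}(x_t)\le\phi_{j,t}(x_t)-(t'-t)\delta\qquad\text{and}\qquad|d_{t'}(j)-d_t(j)|\le(t'-t)+80\tau .$$

*(b) All the $f_j$ vanish at a point $x_\star$ whose trunk $p^\star$ is the indicator of a root-to-leaf path. Each head of $x_\star$ has at most $160\tau$ nonzero blocks, each of norm at most 4.*

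*(c) Some leaf $j$ is active in round $N$ and has $\phi_{j,N}(x_N)\ge3/4$.*

*Proof.* (a) The node $v_{t'}(j)$ was a candidate in round $t$, and both inner products vanish at $x_t$. This gives the first inequality. By (5), $0\le d_s(j)-e(s)\le80\tau$ for $s\in\{t,t'\}$. Together with $0\le e(t')-e(t)\le t'-t$, this gives the second.

(b) Let $p^\star$ be the indicator of $\{a_1,\dots,a_L\}$. If $v$ is on this path, then $P_v(p^\star)=0$. For any other $v$ we have $S_v(p^\star)^2\le2$, so $1\le P_v(p^\star)\le4$. Set $h^\star_{j,t}=P_{v_t(j)}(p^\star)\,\theta_{j,t}$ when $j$ is active in round $t$, and $h^\star_{j,t}=0$ otherwise. Every piece is then negative at $x_\star$.

Let $b$ be the depth of the last common ancestor of $j$ and $a_L$. A nonzero block requires $e(t)\le b$, because $j$ is active. It also requires $d_t(j)\ge b$, because $v_t(j)$ is off the path. Apply (5) in the last active round of $j$. It shows that at most $80\tau\,2^{b-d}$ active rounds have $d_t(j)=d$. Summing over $d\ge b$ gives $160\tau$.

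(c) Let $j$ be a child of $a_{L-1}$ that is light for $p^{(N)}$. In every round $s$, the parent of $v_s(j)$ is $a_{d_s(j)}$. This parent lies in $\mathcal M_s$, because $v_s(j)$ is the shallowest maximizer. So (4) implies (5), and $j$ is active in every round. The leaf $j$ is itself a candidate in round $N$, and $P_j(p^{(N)})\ge1$ by (3). Hence $\phi_{j,N}(x_N)\ge1-N\delta=3/4$. ∎

If $m<16$, then $L=1$ and $\tau=N$. In this case use a tree with a single leaf, with $P\equiv1$ and $S\equiv0$, and keep the leaf active in every round. Lemma 5 then holds directly, with $h^\star_{j,t}=\theta_{j,t}$.

For a leaf $j$, let $j_1,\dots,j_L=j$ be the non-root nodes on its path, and put
$$Q_j(p)^2=\sum_{d=1}^LS_{j_d}(p)^2 .$$
The terms involve disjoint groups of coordinates, which together cover all nodes off the path. So $Q_j$ is a Euclidean norm on the off-path coordinates. At $p^\star$ at most one term is nonzero. With Lemma 5(b), this gives
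$$(p^\star_{j_1},\dots,p^\star_{j_L})=(1,\dots,1,0,\dots,0),\qquad Q_j(p^\star)^2\le2,\qquad\|h_j^\star\|^2\le2560\tau . \tag{6}$$
None of the geometries below depends on the queries, so the algorithm may know them in advance.

### A.3 The Lipschitz cases

Answer query $t$ using $f_j^{(t)}$. If $j$ is inactive, this function is already final. If $j$ is active, Lemma 5(a) shows that $f_j=f_j^{(t)}$ near $x_t$. So all answers are valid for the final objectives. By Lemma 5(b) and (c), these are aligned with optimal values $0$, and $\mathrm{MG}(x_N)\ge3/4$.

*Proof of part 1.* Take $L=\min\{L_0,N\}$, so that $\tau+\ln(L+1)=O(H)$. Define
$$\|x\|_j=\max_d|p_{j_d}|+2Q_j(p)+\max_t\|h_{j,t}\| .$$
Every piece of $f_j$ is 1-Lipschitz in this seminorm. Let $X_j$ be given by three groups of constraints:

- $1\ge p_{j_1}\ge\dots\ge p_{j_L}\ge0$;
- $Q_j(p)\le\sqrt2$;
- $\max_t\|h_{j,t}\|\le4$ and $\|h_j\|^2\le2560\tau$.

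Then $x_\star\in X_j$, by (6) and Lemma 5(b).

The three groups involve disjoint coordinates, and admissible loss vectors vanish on all other coordinates. So a learner can treat the three factors separately. The first factor is the convex hull of $L+1$ vectors with entries in $\{0,1\}$, and we use exponential weights on it. On the other two we use projected OGD. By Lemma 1, the total regret is at most
$$\sqrt{2T\ln(L+1)}+\sqrt{8T}+\sqrt{2560\,\tau T}.$$
It is also at most $15T$, because $X_j$ has diameter at most $1+4\sqrt2+8$ in $\|\cdot\|_j$. So the regret is at most $C_0\min\{T,\sqrt{TH}\}$ for an absolute constant $C_0$.

Now multiply all objectives and seminorms by $\rho(H)/C_0$, where $\rho(H)=\mathrm{Regret}(H)/H$. The regret becomes at most
$$\rho(H)\min\{T,\sqrt{TH}\}\le\mathrm{Regret}(T).$$
For $T\le H$ this uses that $\mathrm{Regret}(T)/T$ is nonincreasing. For $T\ge H$ it uses that $\mathrm{Regret}(T)/\sqrt T$ is nondecreasing. The scaled instance is therefore learnable, and its gap is at least $3\rho(H)/(4C_0)$. ∎

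*Proof of part 2.* Take $L=\min\{L_0,\lceil\sqrt N\rceil\}$ and
$$\|x\|_j^2=\frac{\|p\|^2}L+\frac{\|h_j\|^2}{2560\tau}.$$
After rescaling coordinates, this is the trunk-and-heads geometry, and $\|x_\star\|_j^2\le2$. Each $P_v$ is $\sqrt5$-Lipschitz in $\|p\|$. So we may take $R^2=2$ and
$$G^2=5L+2560\tau=O\big(\sqrt K+K/\log(2m)\big).$$
The gap is at least $3/4$, which is the claimed bound for these $G$ and $R$. Other values follow by scaling. ∎

### A.4 The smooth case

*Proof of part 3.* Take $L=\min\{L_0,N\}$. With the convention $p_{j_0}=0$, let
$$\|x\|_j^2=\sum_{d=1}^L(p_{j_d}-p_{j_{d-1}})^2+Q_j(p)^2+\frac{\|h_j\|^2}{2560\tau}.$$
This is a Euclidean norm on the variables $(p,h_j)$, and we work in those variables. By (6), $\|x_\star\|_j^2\le5$.

Let $\mu=\delta/(2700\tau)$. The objectives are the Moreau envelopes
$$\tilde f_j(x)=\min_y\Big\{f_j(y)+\frac{\|y-x\|_j^2}{2\mu}\Big\}.$$
They are convex, $1/\mu$-smooth and nonnegative, and they vanish at $x_\star$. The gradient at $x$ is determined by the unique minimizer $y$.

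**Consistency.** Answer query $t$ using the envelope of $f_j^{(t)}$, and let $y$ be the corresponding minimizer. Since $f_j\ge f_j^{(t)}$, the answer is valid for $\tilde f_j$ provided that $f_j(y)=f_j^{(t)}(y)$. It suffices to show that $\phi_{j,t'}(y)\le\phi_{j,t}(y)$ whenever $j$ is active in a round $t'>t$.

By optimality, $(x_t-y)/\mu$ is a convex combination of $0$ and of subgradients of pieces $\phi_{j,s}$ with $s\le t$. Here subgradients are taken in the inner product of $\|\cdot\|_j$. An on-path coordinate $p_v$ is the sum of the first $|v|$ increments $p_{j_d}-p_{j_{d-1}}$. Consequently, in passing from $x_t$ to $y$:

- each increment changes by at most $\mu$;
- the off-path coordinates move by at most $2\mu$ in $Q_j$, so each term $2S_v$ in a piece changes by at most $4\mu$;
- the block $h_{j,t}$ moves by at most $2560\tau\mu$ in $\|\cdot\|$;
- the block $h_{j,t'}$ does not move.

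With Lemma 5(a), this gives
$$\begin{aligned}\phi_{j,t'}(y)-\phi_{j,t}(y)&\le-(t'-t)\delta+\mu\big[(t'-t)+80\tau\big]+8\mu+2560\tau\mu\\&\le(t'-t)(2649\tau\mu-\delta)\le0 .\end{aligned}$$

**The gap.** Each piece is $\Lambda$-Lipschitz in $\|\cdot\|_j$, where $\Lambda^2=L+4+2560\tau\le2565N\tau$. For the leaf of Lemma 5(c),
$$\tilde f_j(x_N)\ge\phi_{j,N}(x_N)-\mu\Lambda^2/2\ge\tfrac34-\tfrac14=\tfrac12 .$$
Finally, $\beta R^2=5/\mu=54000\,N\tau=O(K^2/L)$, and $L\ge\frac19\min\{\log(2m),K\}$. This proves the bound for these $\beta$ and $R$, and other values follow by scaling. ∎

## Appendix B: Proofs for Section 5.1

*Proof of Theorem 3.* Fix $i$, and write $r_k=\|z_k-z_{k-1}\|_i$. Then $\|\bar x_k-x_k\|_i=\gamma_kr_k$. The cut $\ell_{i,k}$ is affine, is at most $\Delta_i$, and is nonpositive at $z_k$. Hence $\ell_{i,k}(\bar x_k)\le(1-\gamma_k)\Delta_i(\bar x_{k-1})$.

Let $E_k=\Delta_i(\bar x_k)-\ell_{i,k}(\bar x_k)$. Multiplying by $k(k+1)$ gives
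$$k(k+1)\Delta_i(\bar x_k)\le(k-1)k\,\Delta_i(\bar x_{k-1})+k(k+1)E_k .$$
Summing over $k$, we get $K(K+1)\Delta_i(\bar x_K)\le\sum_kk(k+1)E_k$.

*Case 1.* If $f_i$ is $G$-Lipschitz, then $E_k\le2G\gamma_kr_k$, so $k(k+1)E_k\le4Gkr_k$. Use the Cauchy–Schwarz inequality, the bound $\sum_kk^2\le K(K+1)^2/3$, and Lemma 2:
$$\Delta_i(\bar x_K)\le4G\sqrt{\frac{\sum_kr_k^2}{3K}}\le7GR\sqrt{\frac{\log(2m)}K}.$$

*Case 2.* If $f_i$ is $\beta$-smooth, then $E_k\le\frac\beta2\gamma_k^2r_k^2$, so $k(k+1)E_k\le2\beta r_k^2$. Lemma 2 gives $\Delta_i(\bar x_K)\le16\beta R^2\min\{\log(2m),K\}/K^2$. ∎

*Proof of Claim 1.* Let $T=\lfloor\sqrt K\rfloor$, and run $T$ epochs of $T$ iterations, starting from $p=0$. Within an epoch the trunk $p$ is fixed. Every head starts at $0$ and runs OGD on its own part of its objective's subgradient.

Let $\bar\Delta_i$ be the average gap of objective $i$ over the epoch, and let $\bar g_i$ be the average trunk part of its subgradients. By convexity and Lemma 1,
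$$\bar\Delta_i\le\langle\bar g_i,p-p^\star\rangle+GR/\sqrt T .$$
At the end of the epoch, choose $I\in\arg\max_i\bar\Delta_i$, and take one OGD step on the trunk with loss vector $\bar g_I$.

By Lemma 1 again, the average of $\max_i\bar\Delta_i$ over the epochs is at most $2GR/\sqrt T$. By Jensen's inequality, the same bound holds for the maximum gap of the average of all queried points. ∎
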